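# A Dichotomy Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Which clustering functions use only the ranking of the distances and still satisfy Kleinberg's axioms for a fixed number $k$ of clusters? Zadeh and Ben-David [ZBD09] proved that Single-Linkage is the only one whose output is determined by the minimum spanning tree. We remove the spanning tree assumption and ask only that the names of the points be irrelevant. For $n$ points and every $3\le k\le n-2$, exactly two functions then remain: Single-Linkage and lexicographic minimum-diameter clustering. Without any symmetry assumption, each of the two is determined by its treatment of three-point clusters. If the standard Locality property is added, the dichotomy holds for all $n$ and $k$ at once, and Single-Linkage is the only polynomial-time solution unless P = NP.

## 1 Introduction

An axiomatic characterization of a clustering method is most informative when its axioms do not refer to the workings of that method. A user can then accept or reject the axioms first, and learn afterwards which methods are left.

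Kleinberg [Kle03] showed that Scale-Invariance, Richness and Consistency are incompatible. They become compatible when the number of clusters $k$ is given. In that setting, Zadeh and Ben-David [ZBD09, Theorem 5] characterized Single-Linkage (SL) by Consistency, $k$-Richness, Order-Consistency and MST-Coherence. The first three are general requirements. The fourth says that the output is a function of the weighted minimum spanning tree, the object from which Single-Linkage is computed. We determine what happens without it.

Our answer involves two notions.

- *Lex-Diameter* (LD) is the function that makes the largest in-cluster distance as small as possible, then the second largest, and so on.
- A *chain test* presents $k$ perfectly separated clusters, one of which is $\{a,b,c\}$, and then makes $d(a,c)$ the largest distance in the data. A function passes if it still returns those clusters.

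Let $3\le k\le n-2$, and let $F$ be Consistent, $k$-Rich and Order-Consistent. Our main result (theorem 12) is that $F=\mathrm{SL}$ if it passes all chain tests, and $F=\mathrm{LD}$ if it fails them all. If $F$ is indifferent to the names of the points, one of these cases must occur. So the general axioms alone leave exactly two functions, and a single input tells them apart.

The cases $k\in\{1,n-1,n\}$ are trivial. Our separate characterizations of SL and LD (theorems 7 and 11) hold for $k=2$ as well, and the first implies the theorem of [ZBD09]. We obtain the dichotomy for $k=2$ when $F$ is Local or $n\le5$. We do not settle it for $k=2$ and $n\ge 6$ without Locality.

Section 2 states the properties, shows that they are satisfiable and that each is needed, and proves the dichotomy. Section 3 adds Locality and draws the consequences for a taxonomy of clustering functions.

**More related work**

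The closest results are [ZBD09] and the later theorem of Zadeh and Carlsson [ZC12]. The latter has no Order-Consistency axiom, but requires equal outputs whenever two spanning trees have the same optimal $k$-cut, which is the cut that Single-Linkage makes. Ackerman, Ben-David and Loker characterize the class of linkage-based functions [ABL10a] and develop a taxonomy [ABL10b]. We take Isomorphism-Invariance and Locality from them. Carlsson and Mémoli [CM10] characterize Single-Linkage among methods that output dendrograms. Kuroda et al. [KDGT26] show that hierarchical versions of Kleinberg's axioms, together with permutation invariance, admit uncountably many methods.

Minimum-diameter clustering and its connection with graph coloring are classical [HD78]. So is the contrast between "connected" and "compact" ordinal methods [Joh67]. The form of our theorem was suggested by the leximin/leximax dichotomy of d'Aspremont and Gevers [AG77] in social choice. That theorem concerns a transitive ranking of alternatives, which a clustering function does not supply, and we do not use it. Lemma 4 adapts the familiar derivation of the independence and Pareto conditions from monotonicity (cf. [MS77]). The use of an edge-maximal counterexample in theorem 11 is modeled on the usual proof of Hajós's coloring theorem.

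**Formal Preliminaries**

Let $S$ be a set of $n$ points, and let $E$ be the set of pairs of points, called *edges*. A distance function $d$ gives each edge a positive length. A partitioning function returns a partition $F(d,k)$ of $S$ into $k$ nonempty clusters, called a *$k$-partition*. Throughout section 2, $n$ and $k\ge2$ are fixed.

We work with distance functions whose lengths are distinct, since no function can treat the points symmetrically when all lengths are equal. Ties are discussed after theorem 12. The *order* of $d$ is the list of edges from shortest to longest. SL adds edges in this order until exactly $k$ connected components remain, and returns them.

An edge is *inner* for a partition if its ends share a cluster, and *outer* otherwise. **We identify a partition with its set of inner edges.** Thus $\Gamma\subseteq\Pi$ means that $\Gamma$ refines $\Pi$, and no $k$-partition contains another. LD returns the $k$-partition $\Gamma$ minimizing
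$$\sum_{e\in\Gamma}2^{\,\mathrm{rank}(e)},$$
where the shortest edge has rank 1. Equivalently, LD prefers $\Gamma$ to $\Delta$ when the last edge of their symmetric difference belongs to $\Delta$.

We write $K(X)$ for the edges inside a set $X$, $XY$ for the edges between disjoint sets $X$ and $Y$, and $vY$ for $\{v\}Y$. We write $X+z$ and $X-z$ for adding and removing an element. A *star* is a set of edges of the form $vY$. The notation $\langle B_1,\dots,B_m\rangle$ stands for an order that lists the edges of $B_1$, then those of $B_2$, and so on. A block $*$ holds all edges not otherwise mentioned. The arrangement within a block is arbitrary unless specified.

## 2 Dichotomy Theorem

The first three properties are those of [ZBD09].

ORDER-CONSISTENCY. *Distance functions with the same order receive the same output.*

$k$-RICHNESS. *Every $k$-partition of $S$ equals $F(d,k)$ for some $d$.*

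CONSISTENCY. *If $d'$ is at most $d$ on the inner edges of $F(d,k)$ and at least $d$ on its outer edges, then $F(d',k)=F(d,k)$.*

The fourth takes the place of MST-Coherence.

ISOMORPHISM-INVARIANCE. *Renaming the points of the input by a bijection renames the points of the output in the same way.*

We first restate the first three properties in terms of orders. An order $\tau$ is a *$\Gamma$-improvement* of $\sigma$ if, whenever an inner edge of $\Gamma$ precedes an outer edge in $\sigma$, it also does so in $\tau$. A *$k$-rule* is a map $F$ from orders onto the $k$-partitions such that $F(\sigma)=\Gamma$ implies $F(\tau)=\Gamma$ for every $\Gamma$-improvement $\tau$ of $\sigma$. We say that $F(\sigma)$ *wins* $\sigma$.

**Lemma 1.** *$F(\cdot,k)$ is Consistent, $k$-Rich and Order-Consistent if and only if it is given by a $k$-rule.*

*Proof.* The changes allowed by Consistency are improvements, which gives one direction. For the other we use the swapping argument of [ZBD09, Lemma 4]. Let $\Gamma$ be the output on $\sigma$, and let $\tau$ be a $\Gamma$-improvement. Sort $\sigma$ into $\tau$ by swapping adjacent pairs on which the two orders disagree. If $e$ precedes $f$ in such a pair, then $e$ is outer or $f$ is inner. We can therefore perform the swap by lengthening an outer edge or shortening an inner one, and the output stays $\Gamma$. $\square$

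So a winner keeps winning when its inner edges move earlier or its outer edges move later. Also, permuting a block of consecutive edges that are all inner for $\Gamma$, or all outer for $\Gamma$, does not affect whether $\Gamma$ wins. Finally, $\Gamma$ wins $\langle\Gamma,*\rangle$, because this order is a $\Gamma$-improvement of every order. We use these facts freely.

**Theorem 2.** *SL and LD satisfy all four properties.*

*Proof.* Isomorphism-Invariance is clear. SL returns $\Gamma$ exactly when every cluster has a spanning tree whose edges precede all outer edges. LD returns $\Gamma$ exactly when, for each $k$-partition $\Delta\neq\Gamma$, some edge of $\Delta\setminus\Gamma$ follows all of $\Gamma\setminus\Delta$. Both conditions hold in $\langle\Gamma,*\rangle$ and survive $\Gamma$-improvements. $\square$

**Ignored edges and chain tests**

Fix a $k$-rule. A $k$-partition $\Gamma$ *ignores* a set $A\subseteq\Gamma$ if it wins
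$$\langle\,\Gamma\setminus A,\ *,\ A\,\rangle .$$
The empty set is always ignored. If the last edge of an order is inner for the winner, then the winner ignores that edge.

For distinct points $a,b,c$, the rule *passes the chain test* $(a,b,c)$ if some $k$-partition with cluster $\{a,b,c\}$ ignores $ac$. For $k\ge3$, lemma 6 will show that the choice of the other clusters is immaterial. When $k\le n-2$, SL passes every test. LD fails every test, since it always separates the ends of the last edge.

Before proving the dichotomy, we check that it needs all four properties.

**Theorem 3.** *Let $3\le k\le n-2$. Any three of the four properties are satisfied by a function different from both SL and LD.*

*Proof.* Take four points with $d(p,q)=2$, $d(p,r)=6$, $d(q,s)=7$ and $d(r,s)=8$. Divide the remaining points into $k-2$ groups whose internal distances sum to less than 1 in total, and let all other distances exceed 20. On the four points, SL gives $pqr\,|\,s$ and LD gives $pr\,|\,qs$.

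*Without Consistency.* Complete-Linkage has the other three properties and gives $pq\,|\,rs$.

*Without Order-Consistency.* Use Min-Sum, which minimizes the sum of the inner distances, and break ties by the LD preference. It is $k$-Rich and Isomorphism-Invariant. It is Consistent because an allowed change cannot decrease the cost of a competitor minus the cost of the winner, and cannot reverse an LD preference for the winner. It also gives $pq\,|\,rs$.

*Without $k$-Richness.* Let Restricted LD optimize only over the partitions with $k-1$ singletons. The proof of theorem 2 gives the other three properties.

*Without Isomorphism-Invariance.* Fix a point $z$. Let Pruned SL discard all edges at $z$ except the shortest, and then run SL. If $\{z\}$ is a cluster of $\Gamma$, then $\Gamma$ wins under the same condition as for SL. Otherwise $\Gamma$ wins exactly when some inner edge at $z$ precedes all outer edges and, for each cluster $C$, the set $C\setminus\{z\}$ has a spanning tree preceding all outer edges not at $z$. These conditions hold in $\langle\Gamma,*\rangle$ and survive improvements, so this is a $k$-rule. It passes the test $(a,b,c)$ exactly when $b\ne z$. $\square$

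**Comparing and restricting partitions**

Say that a $k$-partition $\Delta$ *beats* another $k$-partition $\Theta$ in an order if $\Delta$ ignores some set $A$ such that every edge of $\Delta\setminus(\Theta\cup A)$ precedes every edge of $\Theta\setminus\Delta$. Unless an ignored set is mentioned, we take $A=\emptyset$.

**Lemma 4.** *For any $k$-rule:*

*(a) If $\Theta$ wins $\sigma$ and $\Delta\ne\Theta$ wins $\tau$, then there are $e\in\Theta\setminus\Delta$ and $f\in\Delta\setminus\Theta$ such that $e$ precedes $f$ in $\sigma$ and $f$ precedes $e$ in $\tau$.*

*(b) A partition that is beaten in an order does not win it.*

*Proof.* (a) Consider the order that lists $\Theta\cap\Delta$, then the symmetric difference arranged as in $\sigma$, then the rest. It is a $\Theta$-improvement of $\sigma$. If no such $e,f$ exist, it is also a $\Delta$-improvement of $\tau$, and so it has two winners.

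(b) Suppose $\Theta$ wins and $\Delta$ beats it using $A$. Apply (a) with $\tau=\langle\Delta\setminus A,*,A\rangle$. Since $f$ precedes $e$ in $\tau$, we have $f\notin A$. But then $f$ precedes $e$ in the given order as well, a contradiction. $\square$

**Lemma 5.** *Let $\Pi$ be a $(k-1)$-partition and $A\subseteq\Pi$ a star, possibly empty. Under any $k$-rule, the winner of $\langle\Pi\setminus A,*,A\rangle$ refines $\Pi$.*

*Proof.* Let $v$ be the center of $A$, chosen arbitrarily if $A$ is empty. If the winner $\Theta$ does not refine $\Pi$, then $\Theta\cap\Pi$ has more than $k$ clusters. Repeatedly merge two of these clusters that lie in the same cluster of $\Pi$ and do not contain $v$. This can continue until at most $k$ clusters remain. Stop at exactly $k$, and call the result $\Delta$. Then $\Delta\setminus\Theta\subseteq\Pi\setminus A$ and $\Theta\setminus\Delta\subseteq E\setminus\Pi$, so $\Delta$ beats $\Theta$. $\square$

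Let $k\ge3$, let $W\subset S$ have at least two points, and let $\Sigma$ partition $S\setminus W$ into $k-2$ clusters. For an order $\rho$ of $K(W)$, lemma 5 shows that the winner of $\langle\Sigma,\rho,*\rangle$ splits either $W$ or one cluster of $\Sigma$ in two, and keeps the others whole. In the second case it would be beaten by $\Sigma$ together with any 2-partition of $W$. So the winner consists of $\Sigma$ and a 2-partition of $W$, which we call $F_W(\rho)$. It does not depend on the arrangement of the first and last blocks.

The map $F_W$ is onto and respects improvements, so it is a 2-rule on $W$. We call it the *restriction* of $F$, leaving $\Sigma$ implicit.

**Lemma 6.** *Let $k\ge3$, let $C$ be a cluster of a $k$-partition $\Gamma$, and let $A\subseteq K(C)$ be a star.*

*(a) Let $D$ be another cluster, let $W=C\cup D$, and let $\Sigma$ consist of the remaining clusters. Then $\Gamma$ ignores $A$ under $F$ if and only if $\{C,D\}$ ignores $A$ under $F_W$.*

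*(b) If $\Gamma$ ignores $A$, then so does every $k$-partition having $C$ as a cluster.*

*Proof.* (a) The two statements say that $\Gamma$ wins
$$\sigma=\langle\Gamma\setminus A,\,CD,\,*,\,A\rangle\qquad\text{and}\qquad\tau=\langle\Gamma\setminus A,\,CD,\,A,\,*\rangle,$$
respectively. By lemma 5, the block $*$ is outer for the winner of $\sigma$. Hence $\sigma$ and $\tau$ have the same winner.

(b) First let $\Gamma'$ arise from $\Gamma$ by dividing the union $U$ of two clusters other than $C$ in a new way. Let $\Pi$ be $\Gamma$ with those two clusters merged. For an order $\rho$ of $K(U)$, put
$$\sigma(\rho)=\langle\,\Pi\setminus(A\cup K(U)),\ \rho,\ *,\ A\,\rangle .$$
Choose $\rho$ with the inner edges of $\Gamma$ first, and $\rho'$ with those of $\Gamma'$ first. Then $\Gamma$ wins $\sigma(\rho)$.

The winner $\Theta$ of $\sigma(\rho')$ refines $\Pi$ by lemma 5. If it kept $U$ whole, it would also win $\sigma(\rho)$, which is impossible. So it splits $U$ and nothing else. Then $\Theta=\Gamma'$, since otherwise $\Gamma'$ beats it. Thus $\Gamma'$ ignores $A$.

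These reversible moves connect all $(k-1)$-partitions of $S\setminus C$. Indeed, from any of them we can turn $k-2$ prescribed points into singletons, one at a time. $\square$

For $k\ge3$ and $|C|\le n-k+1$, we may therefore say that a star is *ignored in $C$* without naming the other clusters. The phrase has the same meaning for $F$ and for its restrictions.

**The Single-Linkage side**

For distinct points $v,w$ of a cluster $C$, call $v(C\setminus\{v,w\})$ a *leaf star*. Ignoring it means that the single short edge $vw$ is enough to keep $v$ in $C$.

**Theorem 7.** *For every $k\ge2$, SL is the only $k$-rule under which every $k$-partition ignores each of its leaf stars.*

*Proof.* SL has this property. Given a rule with the property, we show that if an order begins with a set $G$ such that $(S,G)$ has at least $k$ components, then the winner contains $G$. Taking a prefix with exactly $k$ components proves the theorem.

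Take a counterexample with $|G|$ minimum, and keep the order after $G$ fixed. A winner containing $G$ would win for every arrangement of $G$, so no arrangement has such a winner. If we put any $e\in G$ last in $G$, the winner contains $G-e$ by minimality, and therefore omits $e$. Hence no edge of $G$ lies on a cycle of $G$.

Choose $e=vw$ with $v$ a leaf of the forest $G$. Put $e$ last in $G$, and let $\Theta$ be the winner. Define a $k$-partition $\Delta$ as follows.

- If $v$ is not a singleton of $\Theta$, move $v$ into the cluster of $w$.
- If $v$ is a singleton, note that $G-e$ has at least $k+1$ components. So some cluster of $\Theta$ can be split into two parts with no edge of $G$ between them. Split it, and then put $v$ into the cluster containing $w$.

In both cases $\Theta\setminus\Delta$ is disjoint from $G$, so it follows $e$. The set $\Delta\setminus\Theta$ consists of $e$ and a leaf star of $\Delta$. Thus $\Delta$ beats $\Theta$, a contradiction. $\square$

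This recovers the theorem of [ZBD09]. If $A$ is a leaf star, then $\Gamma$ wins $\langle\Gamma\setminus A,A,*\rangle$, and no edge of $A$ is in the minimum spanning tree. Lengthening these edges leaves the tree unchanged, so MST-Coherence makes $\Gamma$ ignore $A$.

We next consider 2-rules on a set $W$. Write $O_w=\{\{w\},W-w\}$. Call these 2-partitions *thin*, and all others *thick*.

**Lemma 8.** *Consider a 2-rule on $N\ge5$ points. If every thick partition ignores each of its leaf stars, then so does every thin partition.*

*Proof.* A winning cluster with at least three points contains the nearest neighbor of each of its points $z$. Otherwise, moving $z$ to the other cluster gives a thick partition that beats the winner by ignoring a leaf star at $z$.

Name the points $x_1,\dots,x_N$ in any way. For $A\subseteq x_1\{x_3,\dots,x_{N-1}\}$, consider the order that lists:

1. the edges $x_1x_2,\ x_2x_3,\ \dots,\ x_{N-2}x_{N-1}$, in this sequence;
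2. the other edges not at $x_N$, except those of $A$;
3. the edge $x_{N-1}x_N$, and then the other edges at $x_N$;
4. the edges of $A$.

The nearest neighbor of $x_i$ is $x_{i-1}$ for every $i\ge2$. So a winning cluster with at least three points is an initial segment. There is such a cluster since $N\ge5$, and there cannot be two. The winner is therefore $O=O_{x_N}$ or the partition $P$ with cluster $\{x_{N-1},x_N\}$. We have
$$P\setminus O=\{x_{N-1}x_N\},\qquad O\setminus P=x_{N-1}\{x_1,\dots,x_{N-2}\}.$$

First take $A=\{x_1x_3\}$. Since $N-1\ge4$, $O$ beats $P$, so $O$ wins and ignores $x_1x_3$. The naming was arbitrary, so $O$ ignores each single inner edge.

Now take $A=x_1\{x_3,\dots,x_{N-1}\}$. The only edge of $O\setminus P$ after $x_{N-1}x_N$ is $x_1x_{N-1}$, which $O$ ignores. Again $O$ beats $P$, so $O$ ignores $A$. Every leaf star of a thin partition has this form under some naming. $\square$

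**The Lex-Diameter side**

Call a set $T\subsetneq W$ *tight* in an order if $|T|\ge2$ and all edges inside $T$ precede all edges leaving $T$. If $w$ lies in a tight set $T$, then $O_w$ does not win, because $\{T,W\setminus T\}$ beats it.

**Lemma 9.** *Consider a 2-rule on $W$. Let $\mathcal F$ be either the family of all 2-partitions or the family of thick ones. Suppose that no member of $\mathcal F$ ignores an edge. If a member of $\mathcal F$ wins an order, then:*

*(a) it contains no edge of any star that forms a final segment of the order;*

*(b) it separates every point from its farthest neighbor.*

*Proof.* (a) Fix $v$. Call a set $Q\subseteq W-v$ *bad* if, with $L=W\setminus(Q+v)$, some order ending with $vL$ is won by a member of $\mathcal F$ that meets $vL$. Suppose bad sets exist, choose $Q$ of minimum size, and put $P=Q+v$. We have $Q\ne\emptyset$, since otherwise $O_v$ would beat that winner. Minimality gives the following fact.

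> (†) If an order ends with $vL$, and its winner belongs to $\mathcal F$ and meets $vL$, then the cluster of $v$ contains $P$.

Indeed, an outer edge $vq$ with $q\in Q$ could be moved to the end, making $Q-q$ bad.

A winner witnessing that $Q$ is bad thus has the form $\Theta=\{P\cup L_1,L_2\}$, where $L_1$ and $L_2$ are nonempty and partition $L$. Let $\Gamma=\{P,L\}$. For $M\subseteq L_1$, define
$$\sigma(M)=\langle\,K(P)\cup K(L_1)\cup K(L_2),\ \ QM,\ \ L_1L_2,\ \ Q(L\setminus M),\ \ vL\,\rangle .$$
Each block is entirely inner or entirely outer for $\Gamma$, so whether $\Gamma$ wins depends only on $M$. It wins $\sigma(\emptyset)$. It loses $\sigma(L_1)$, because with $vL_1$ placed before $vL_2$ this order is a $\Theta$-improvement of the witnessing order. Hence there are $M$ and $l\in M$ such that $\Gamma$ loses $\sigma(M)$ and wins $\sigma(M-l)$.

Arrange $\sigma(M)$ with $vl$ last, and let $\Theta'\ne\Gamma$ be its winner. We claim that all of $lQ$ is outer for $\Theta'$.

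- Suppose $\Theta'\notin\mathcal F$. Then $\mathcal F$ is the thick family, so $|L_2|\ge2$ and $\Theta'$ is thin. The sets $P$ and $L_2$ are tight, and so is $L_1$ unless $L_1=\{l\}$. Thus $\Theta'=O_l$, and the claim holds.
- Suppose $\Theta'\in\mathcal F$. Then the last edge $vl$ is outer. The cluster of $v$ is not $P$, and it is not a proper subset of $P$, since then $\Gamma$ would beat $\Theta'$. So it meets $L$, and by (†) it contains $P$. It does not contain $l$, and the claim holds.

We can therefore move $lQ$ from the second block to the fourth without changing the winner. So $\Theta'$ wins an order $\sigma(M-l)$, a contradiction.

(b) Suppose $\Gamma=\{X+z,Y\}\in\mathcal F$ wins $\sigma$, and the farthest neighbor of $z$ is $x\in X$. Let $\Delta=\{X,Y+z\}$. If $X=\{x\}$ then $\Delta$ beats $\Gamma$, so $|X|\ge2$. Consider
$$\tau=\langle\,K(X)\cup K(Y),\ \ z(X-x),\ \ zY,\ \ (X-x)Y,\ \ x(Y+z)\,\rangle .$$
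Its winner belongs to $\mathcal F$. Indeed, if $\mathcal F$ is the thick family, then $X$ and $Y$ are tight and $\Delta$ beats $O_z$.

By (a), the winning cluster of $x$ is a subset of $X$. If it were a proper subset, $\Delta$ would beat the winner. So $\Delta$ wins $\tau$.

Lemma 4(a) now gives $e\in zX$ and $f\in zY$ with $e$ before $f$ in $\sigma$ and $f$ before $e$ in $\tau$. The second condition forces $e=zx$. The first then contradicts the choice of $x$. $\square$

**Lemma 10.** *Consider a 2-rule on at least five points. If no thick partition ignores an edge, then no thin partition does.*

*Proof.* Suppose $O_y$ ignores $ua$. Choose a fourth point $b$, and let $R\neq\emptyset$ consist of the remaining points. Consider
$$\sigma_1=\langle K(R+u),\ ab,\ yb,\ aR,\ bR,\ ub,\ yR,\ yu,\ ya,\ ua\rangle,$$
$$\sigma_2=\langle K(R+a),\ uR,\ yb,\ ab,\ bR,\ ub,\ yR,\ ya,\ yu,\ ua\rangle .$$
In both orders, $u$ and $a$ are each other's farthest neighbors, the farthest neighbor of $b$ is $u$, and that of each point of $R$ is $y$. The farthest neighbor of $y$ is $a$ in $\sigma_1$ and $u$ in $\sigma_2$.

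In $\sigma_1$, the sets $R+u$ and $\{a,b\}$ are tight, so the only possible thin winner is $O_y$. By lemma 9(b), the only possible thick winner is $\{\{u,y\},\,R+a+b\}$. But $O_y$ beats it by ignoring $ua$, since $uR$ and $ub$ precede $yu$. So $O_y$ wins $\sigma_1$.

In $\sigma_2$, the sets $R+a$ and $\{y,b\}$ are tight. Together with lemma 9(b), this shows that the winner is $O_u$ or $\{R+u,\,\{a,b,y\}\}$. Both contain $ab$. So the winner is unchanged in the order $\sigma_3$ obtained from $\sigma_2$ by swapping $yb$ and $ab$.

However, $\sigma_3$ is an $O_y$-improvement of $\sigma_1$. The edges of $K(R+u)$ and the edge $ab$ still precede $yb$, and every inner edge except $ua$ still precedes the other edges at $y$. So $O_y$ also wins $\sigma_3$, a contradiction. $\square$

**Theorem 11.** *For every $k\ge2$, LD is the only $k$-rule that always separates the farthest pair of points. Equivalently, it is the only one under which no $k$-partition ignores an edge.*

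*Proof.* LD has this property. Let $F$ be any rule that has it. Steps 2 and 3 use the following observation. Fix the order before a final segment $H$. If the winner meets $H$ for one arrangement of $H$, then the winner meets $H$ for every arrangement, since a winner avoiding $H$ would win them all.

1. *If $X,Y$ are distinct clusters of a winner and $z\in X$, then the farthest neighbor of $z$ within $X\cup Y$ lies in $Y$.*

   For $k=2$ this is lemma 9(b). For $k\ge3$, let $W=X\cup Y$, let $\Sigma$ consist of the other clusters, and let $\rho$ be the induced order of $K(W)$. The order $\langle\Sigma,\rho,*\rangle$ is an improvement for the winner, so $F_W(\rho)=\{X,Y\}$. By lemma 6(a), no 2-partition ignores an edge under $F_W$. Now apply lemma 9(b).

2. *Call $H\subseteq E$ sparse if every nonempty subset of $H$ has a point of degree between $1$ and $k-1$. The winner avoids every sparse final segment.*

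   Take a counterexample with $|H|$ minimum. Choose $zx\in H$ such that $z$ has degree at most $k-1$ in $H$, and put $zx$ first in $H$. The winner avoids $H-zx$ by minimality, so it contains $zx$. At most $k-2$ other edges of $H$ meet $z$. Hence one of the $k-1$ clusters not containing $z$, say $Y$, satisfies $zY\cap H=\emptyset$. Then $zx$ follows all of $zY$, contradicting step 1.

3. *If some $k$-partition avoids a final segment $H$, then the winner avoids $H$.*

   Take a counterexample with $|H|$ maximum, and fix its order on $G=E\setminus H$. Let $\Lambda$ be the intersection of the winners over all arrangements of $H$. It is a partition with at least $k$ clusters, which we call *cells*. Each edge of $H$ can be put last, so $\Lambda\subseteq G$.

   Let $\Gamma\subseteq G$ be a $k$-partition, and let $e\in G\setminus\Gamma$. If $e$ were outer for one of these winners, moving it to the end would make $H+e$ a larger counterexample. So $e\in\Lambda$, and
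   $$G=\Gamma\cup\Lambda\quad\text{for every $k$-partition }\Gamma\subseteq G.\tag{1}$$

   Fix one such $\Gamma$. By (1), two distinct cells have no edge of $H$ between them exactly when both lie inside a single cluster of $\Gamma$. Having no edge of $H$ between them is therefore an equivalence relation on cells. Merging equivalent cells gives a partition $\Pi$ with $\Lambda\subseteq\Pi\subseteq G$.

   Suppose $\Pi$ has at most $k$ clusters. Choose a $k$-partition $\Gamma'$ with $\Lambda\subseteq\Gamma'\subseteq\Pi$. By (1), $G=\Gamma'$. So $\Gamma'$ wins and avoids $H$, a contradiction.

   Otherwise there are $k+1$ cells pairwise joined by edges of $H$. Choose one such edge for each pair, forming a set $H_0$ of $\binom{k+1}{2}$ edges. A graph with minimum degree at least $k$ and at most this many edges must be the complete graph on $k+1$ points. The set $H$ contains no such graph, because $\Gamma$ avoids $H$. So $H_0$ is sparse. Put $H_0$ last in $H$. The winner keeps every cell whole, and it avoids $H_0$ by step 2. It therefore has at least $k+1$ clusters, a contradiction.

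4. *$F=\mathrm{LD}$.*

   Suppose $\Theta=F(\sigma)$ differs from $\Delta=\mathrm{LD}(\sigma)$. The last edge $e$ of their symmetric difference lies in $\Theta$. So $\langle\Theta-e,\ \Delta\setminus\Theta,\ e,\ *\rangle$ is a $\Theta$-improvement of $\sigma$, and $\Theta$ wins it. But $\Delta$ avoids the final segment beginning at $e$, while $\Theta$ does not. This contradicts step 3. $\square$

We can now prove the main result.

**Theorem 12.** *Let $3\le k\le n-2$, and let $F(\cdot,k)$ be Consistent, $k$-Rich and Order-Consistent.*

*(a) It is Single-Linkage if and only if it passes every chain test.*

*(b) It is Lex-Diameter if and only if it fails every chain test.*

*Consequently, Single-Linkage and Lex-Diameter are the only Consistent, $k$-Rich, Order-Consistent, Isomorphism-Invariant partitioning functions with $k$ clusters on $n$ points.*

*Proof.* We have already seen the "only if" directions. For the converses we use induction on the size of a cluster $C$, where $|C|\le n-k+1$.

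Whenever $|C|\ge4$, choose $y\notin C$ and put $W=C+y$. At least $k-2$ points lie outside $W$, so a restriction $F_W$ exists. It is a 2-rule on at least five points. We have $O_y=\{C,\{y\}\}$, and both clusters of every thick partition of $W$ are smaller than $C$. By lemma 6, a star is ignored in a cluster under $F_W$ exactly when it is ignored in that cluster under $F$.

(a) We show that every leaf star is ignored in $C$. Leaf stars are empty when $|C|\le2$, and the case $|C|=3$ is the hypothesis. For $|C|\ge4$, the induction hypothesis lets us apply lemma 8 to $F_W$, which gives the claim for $C$. By theorem 7, $F=\mathrm{SL}$.

(b) We show that no edge is ignored in $C$. If $C=\{x,x'\}$ and $xx'$ is last, then moving $x$ to another cluster beats any partition with cluster $C$. The case $|C|=3$ is the hypothesis. For $|C|\ge4$, the induction hypothesis lets us apply lemma 10 to $F_W$, which gives the claim for $C$. By theorem 11, $F=\mathrm{LD}$.

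Any chain test is carried to any other by a permutation of $S$. So an Isomorphism-Invariant function passes all of them or none. Theorem 2 shows that SL and LD both satisfy the four properties. $\square$

The theorem also constrains inputs with ties. Suppose $F$ is defined and Consistent on those too, and $F(d,k)=\Gamma$. Shortening the inner edges and lengthening the outer edges by suitable tiny amounts breaks all ties and preserves the output. So whenever $F$ equals SL or LD on inputs without ties, its output on any $d$ is that function's output under some way of breaking the ties of $d$.

## 3 A taxonomy of ordinal clustering functions

Table 1 collects the functions of theorems 2 and 3. Each × follows from theorem 12.

| | Consistency | $k$-Richness | Order-Consistency | Isomorphism-Invariance |
|---|:---:|:---:|:---:|:---:|
| Single-Linkage | ✓ | ✓ | ✓ | ✓ |
| Lex-Diameter | ✓ | ✓ | ✓ | ✓ |
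| Complete-Linkage | × | ✓ | ✓ | ✓ |
| Restricted LD | ✓ | × | ✓ | ✓ |
| Min-Sum | ✓ | ✓ | × | ✓ |
| Pruned SL | ✓ | ✓ | ✓ | × |

**Table 1:** Properties for $3\le k\le n-2$. No third function has all four.

So far nothing links different values of $n$ and $k$. For a function defined on all finite sets and all $k$, the following property of [ABL10a] provides a link.

LOCALITY. *If $F$ is applied to the union of $j$ clusters of $F(d,k)$ and asked for $j$ clusters, it returns those same clusters.*

**Theorem 13.** *Exactly two functions are Local and satisfy the four properties for all $n$ and $k$. They are SL and LD.*

*Proof.* SL is Local by the spanning tree condition in the proof of theorem 2. LD is Local because a cheaper partition of a union of clusters would give a cheaper partition of the whole set.

Let $F$ be any such function. If $k\in\{1,n-1,n\}$, every order has the form $\langle\Gamma,*\rangle$ for a $k$-partition $\Gamma$, so $F$, SL and LD agree.

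Let $3\le k\le n-2$. By Locality, the restriction $F_W$ to a four-point set $W$ is $F(\cdot,2)$ on $W$. By lemma 6 and Isomorphism-Invariance, the outcome of the chain tests is thus the same for all such $n$ and $k$. Theorem 12 shows that $F$ is SL throughout this range or LD throughout it.

Finally, let $k=2$ and $n\ge4$. Add a new point whose edges come last. By Locality, $F(\cdot,2)$ on $S$ is the restriction to $S$ of $F(\cdot,3)$ on these $n+1$ points. The same holds for SL and LD, so the previous case applies. $\square$

**Corollary 14.** *Unless P = NP, Single-Linkage is the only polynomial-time function that is Local, Consistent, $k$-Rich, Order-Consistent and Isomorphism-Invariant.*

*Proof.* SL runs in polynomial time. For LD we use the classical reduction from coloring (cf. [HD78]). Given a graph on at least three vertices, put its edges last. The 3-partition returned by LD avoids them exactly when the graph is 3-colorable. $\square$

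## 4 Conclusions & future directions

For three or more clusters, the spanning tree assumption of [ZBD09] serves only to exclude Lex-Diameter and functions that depend on the names of the points. A user who accepts the four general properties has one decision left: whether two short edges $ab$ and $bc$ should hold $a$ and $c$ together however long $ac$ is. That decision determines the output on every input without ties.

Two questions remain open. The first is whether the dichotomy holds for $k=2$ without Locality. Theorems 7 and 11 give it for $n=4$, and with lemmas 8 and 10 they give it for $n=5$. For larger $n$, our induction needs a third cluster to hold the points outside $W$. The second is to classify the $k$-rules that pass some chain tests and fail others, of which Pruned SL is an example.
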